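# Social Forgetting in Recurring Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jackson and Kalai showed that generations who see the whole public history of a recurring game come to play an equilibrium of the true stage game. We ask what happens when old records are permanently discarded on a fixed, known schedule. Under their conditions on information, one of them restated date by date, a schedule guarantees vanishing average regret in all games and equilibria if and only if the dates at which anything is discarded have density zero. The number of records kept is irrelevant.

Failure need not come from equilibrium selection. We construct one 2×2 game, with private values and perfect monitoring, in which the full history reveals the type distribution in two periods. If society keeps the last $m$ records then, for every $m$, equilibrium play is unique and strict, and every generation after date $m(m+1)$ is almost as ignorant as the first. If society instead destroys all its records every $m+1$ periods, all but two generations in each cycle know the truth. In a related game, the unique equilibrium never learns, although society always remembers the latest 99 percent of its history.

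## 1. Introduction

Many interactions are repeated by a changing cast of players, who know their predecessors only through public records. Jackson and Kalai (1995) model these as *recurring games*. Each generation is drawn from an unknown distribution of types, plays once, and leaves a public signal. Under two conditions on information, late generations play approximately a Bayesian equilibrium for the realized distribution.

Jackson and Kalai observe that such learning needs no long-lived player, provided that enough of society's experience is preserved. In their theorems all of it is preserved. This paper asks how much is enough.

One might expect a long record of the recent past to suffice, since the type distribution never changes and old evidence is constantly replaced by new. But a signal can be interpreted only in light of the strategies that produced it, and those strategies depended on earlier signals. Discarding one old record can therefore change the meaning of all the others.

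We study *archives*, which are deterministic and commonly known schedules for permanently discarding records. Players are fully Bayesian about what has been discarded. There are three results.

First, we characterize the archives that guarantee learning. We assume payoff sufficient signals and a date-by-date version of the condition that social learning implies private learning. Average regret, relative to the true stage game, then vanishes in all games and equilibria exactly when the dates of erasure have density zero (Theorem 1). A society that destroys everything at ever longer intervals has this guarantee. One that loses a single record every hundred periods does not.

Second, there is one game in which every finite window of recent records leads to the permanent loss of what was learned (Theorem 2). Equilibrium play is unique and strict. With a window of $m\ge2$ records, generations $3$ through $m+1$ know the truth with certainty, and no generation after date $m(m+1)$ has more than a slight opinion. A longer window only postpones this outcome. Periodically destroying the archive prevents it, although each generation then sees a subset of the dates in its window.

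Third, an unbounded memory need not help. For each $L\ge 2$ there is a game whose unique equilibrium never learns if the oldest records are discarded one at a time, at least once every $L$ periods (Theorem 3). The games behind the negative results are specially constructed, and we make no claim that failure is generic.

Rational learning in the tradition of Blackwell and Dubins (1962) and Kalai and Lehrer (1993) relies on increasing information. The positive half of Theorem 1 applies a standard entropy argument (see Gossner (2011)) between erasures. Our contribution lies in the converse and in Theorems 2 and 3.

Limited observation has mainly been studied in herding models; see Acemoglu, Dahleh, Lobel and Ozdaglar (2011). Drakopoulos, Ozdaglar and Tsitsiklis (2013) show that equilibrium learning fails when agents have boundedly informative signals and see a fixed number of predecessors. With such signals, however, myopic agents also fail under the full history. Chamley (2004, Chapter 5) explains how limited memory can help by keeping public information from swamping private information. In our model the full history is the benchmark under which learning succeeds. Fudenberg, Lanzani and Strack (2026) study a different kind of forgetting, in which an agent recalls a random subset of her experiences.

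Closest in spirit is Wolitzky (2018). His agents belong to a continuum and sample earlier outcomes without seeing the actions behind them, and inefficiency can persist as the sample grows. The records in Theorems 2 and 3 likewise show whether a guess succeeded without showing the guess. Here, however, the record is ordered, and each generation sees all but one of the items that its predecessor saw. The loss of that one item turns exact learning in finite time into permanent ignorance.

Section 2 presents two examples and Section 3 the model. Section 4 proves the characterization. Section 5 develops an estimate of posterior beliefs that is uniform in the length of memory, and Sections 6 and 7 apply it. Section 8 discusses the assumptions.

## 2. Two Examples

EXAMPLE 1. *Learning, and Then Losing, the Meaning of a Cue.*

Player 2 has a taste $z=\pm1$ and acts on it. Player 1 wants to match his action. She privately sees a cue $\omega z$, where the sign $\omega$ is a fixed but unknown feature of the population. So far this is Example 6 of Jackson and Kalai. We add that most players in role 1 have a slight inclination toward one action, and that this inclination is slightly correlated with $z$.

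Actions are recorded. Let $x=1$ if they match and $x=-1$ otherwise, and let $\mu$ be the public expectation of $\omega$, initially just above zero. The parameters, given in Section 5, depend on a small $\epsilon>0$ and produce two kinds of play.

- If $0<|\mu|<2\epsilon$, play is *timid*. Only a fraction $3\epsilon$ of players use the cue, and $x$ has mean $\epsilon+3\epsilon\,\omega\operatorname{sgn}\mu$.
- If $|\mu|>2\epsilon$, play is *bold*. Everyone uses the cue, and $x=\omega\operatorname{sgn}\mu$.

The first generation is timid. The second has $\mu\approx3\epsilon x_1$ and is bold, so $x_2=\omega x_1$. With the full history, every later generation knows $\omega$ and matches for sure.

Now keep only the last $m$ records. A run of successes shows that recent generations understood the cue, but not what they understood. When $x_1$ is discarded, society must learn again. One might expect this to cost two periods in every $m+1$. In fact each spell of doubt, as it leaves the archive, causes a spell that is one period longer. For $m=4$ play is as follows, where T is timid, B is bold without knowing $\omega$, and K is bold and knowing $\omega$.

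| Dates | | | | | |
|---|---|---|---|---|---|
| 1–5 | T | B | K | K | K |
| 6–10 | T | T | B | K | K |
| 11–15 | T | T | T | B | K |
| 16–20 | T | T | T | T | B |
| 21–25, and thereafter | T | T | T | T | T |

Theorem 2 establishes this pattern for every $m$, with $\epsilon$ independent of $m$.

EXAMPLE 2. *Following the Oldest Precedent.*

Players 1 and 2 decide whether to invest. Not investing pays 0. An investor pays a private cost and receives 1 if the other also invests. There are two equally likely type distributions, $\tau^+$ and $\tau^-$, and types are independent under each.

| Cost of player 1 | 1/8 | 3/8 | 5/8 | 7/8 |
|---|---|---|---|---|
| Probability under $\tau^+$ | .35 | .05 | .45 | .15 |
| Probability under $\tau^-$ | .15 | .45 | .05 | .35 |

| Cost of player 2 | .2 | .3 | .45 | .55 | .7 | .8 |
|---|---|---|---|---|---|---|
| Probability under both | 1/4 | 1/8 | 1/8 | 1/8 | 1/8 | 1/4 |

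Player 3 is a bystander who strictly prefers to announce his type. It is 1, 2 or 3, with probabilities $1/4,1/2,1/4$ under both distributions. All actions are recorded.

For $q=0,1,2,3$, *convention $q$* is to invest when one's cost is below $q/4$. Under the prior each investor role then invests with probability $q/4$, so each convention is a strict equilibrium.

Under $\tau^\pm$ and convention $q\ge1$, player 1 actually invests with probability $q/4\pm d_q$, where $(d_1,d_2,d_3)=(.1,-.1,.1)$. Whichever distribution is true, some type of player 2, of probability at least $1/8$, could gain $.05$ by deviating.

Suppose that each generation follows the convention named by the bystander in the record that is about to be discarded. Its successors see the investments but cannot recover the convention. Moreover,
$$\tfrac14d_1+\tfrac12d_2+\tfrac14d_3=0,\qquad \tfrac14d_1\cdot\tfrac14+\tfrac12d_2\cdot\tfrac24+\tfrac14d_3\cdot\tfrac34=0. \tag{1}$$
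So, after averaging over the convention, the joint law of the two investments is the same under $\tau^+$ and $\tau^-$. The mistakes are recorded, yet nobody learns from them. The discarded record acts as a one-time pad (Shannon (1949)). The effect resembles the confounded learning of Smith and Sørensen (2000), except that each convention $q\geq 1$ would be informative if it were known.

## 3. Recurring Games with an Archive

The stage game is that of Jackson and Kalai. Each of finitely many roles $i$ has a finite action set $A_i$, a countable type set $\Theta_i$, and a utility $u_i(a,\theta)$ with $|u_i|\le U$. A distribution $\tau$ over type profiles is drawn once from a common prior $\Gamma$ with countable support. At each date $t=1,2,\ldots$ a new profile $\theta^t$ is drawn independently from $\tau$. Each new player sees her own type and chooses an action. This produces a public signal $s^t=s(a^t,\theta^t)$.

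**Definition:** An *archive* is a sequence of sets of dates $(B_t)$ with $B_1=\emptyset$ and $B_{t+1}\subseteq B_t\cup\{t\}$. Date $t$ is an *erasure date* if $B_{t+1}\ne B_t\cup\{t\}$. The number of erasure dates up to $T$ is $F(T)$.

Generation $t$ knows the date and the archive, and sees the *record* $h_t=(s^k)_{k\in B_t}$. The full history is the case $F\equiv0$.

A strategy assigns a mixed action to each date, record and type. A profile is an *equilibrium* if it maximizes each player's conditional expected utility at every record and type of positive probability. Uniqueness and strictness also refer to these records and types. We write $P$ and $E$ for the induced probability and expectation.

The *regret* of generation $t$ is
$$R_t=\sum_iE\Big[\max_{a_i}E\big[u_i(a_i,a^t_{-i},\theta^t)\mid\tau,h_t,\theta_i^t\big]-u_i(a^t,\theta^t)\Big].$$
It is zero exactly when that generation almost surely plays a Bayesian equilibrium for the realized $\tau$. The conclusion of Jackson and Kalai's Theorem 1 implies $R_t\to0$.

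With $\|\cdot\|$ the $\ell^1$ distance between distributions of $s^t$, define the public and private forecast errors
$$e_t=E\,\big\|P(\cdot\mid\tau,h_t)-P(\cdot\mid h_t)\big\|,\qquad e_t^i=E\,\big\|P(\cdot\mid\tau,h_t,\theta^t_i)-P(\cdot\mid h_t,\theta^t_i)\big\|.$$
Let $e_t(\tau)$ be the first expectation taken conditional on $\tau$.

**Definition:** An equilibrium is *regular* if the following conditions hold.

(i) *Signals are payoff sufficient.* There are functions $\hat u_i$ with $u_i(a_i',a_{-i},\theta)=\hat u_i(a_i',\theta_i,s(a,\theta))$ for all $a_i',a,\theta$.

(ii) *Social learning implies private learning.* For each $\delta>0$ there is $\eta>0$ such that, at every date, $e_t<\eta$ implies $e_t^i<\delta$ for all $i$.

Condition (i) is Jackson and Kalai's. They state (ii) for tails of an infinite history. We state it date by date and in expectation, since with forgetting an accurate generation may be followed by an inaccurate one.

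Under (i), learning $\tau$ changes the expected payoff of any action by at most $U$ times the distance between the two private forecasts. Hence, in equilibrium,
$$R_t\le2U\sum_ie_t^i. \tag{2}$$

**Remark:** Every equilibrium is regular if values are private, the signal is the action profile, and types are independent under each $\tau$. Condition (i) is immediate. For (ii), let $Q$ be the law of $a^t_{-i}$ given $(\tau,h_t)$, which is unaffected by conditioning on $\theta_i^t$. Then
$$e^i_t=E\|Q-E[Q\mid h_t,\theta^t_i]\|\le2E\|Q-E[Q\mid h_t]\|\le2e_t.$$
This covers Example 2.

## 4. Learning Between Erasures

While nothing is being discarded, forecast errors draw on a finite stock of uncertainty. An erasure can at most replenish that stock.

**Lemma 1: The Cost of an Erasure.** *For every archive, strategy profile, horizon $T$, and $\tau$ with $\Gamma(\tau)>0$,*
$$\sum_{t\le T}e_t(\tau)^2\le2\,(F(T)+1)\log\frac1{\Gamma(\tau)}.$$

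PROOF: Let $H_t$ be the relative entropy of the law of $h_t$ given $\tau$ with respect to its unconditional law. Define $H_t^+$ in the same way for $(h_t,s^t)$. Both lie in $[0,\log(1/\Gamma(\tau))]$, because $P\ge\Gamma(\tau)P(\cdot\mid\tau)$. The chain rule, Pinsker's inequality and Jensen's inequality give $e_t(\tau)^2\le2(H_t^+-H_t)$.

If $t$ is not an erasure date then $H_{t+1}=H_t^+$. Cut $\{1,\dots,T\}$ after each erasure date. There are at most $F(T)+1$ pieces, and on each the sum telescopes. ∎

Example 2 shows that the loss of even one record can conceal a mistake. This makes the condition suggested by Lemma 1 necessary as well as sufficient.

**Theorem 1: Archives That Guarantee Learning.** *Fix an archive.*

*(a) Average regret $\frac1T\sum_{t\le T}R_t$ tends to zero in every regular equilibrium of every recurring game if and only if $F(T)/T\to0$.*

*(b) Regret $R_t$ tends to zero in every regular equilibrium of every recurring game if and only if there are finitely many erasure dates.*

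*One game suffices for both converses. For every archive, Example 2 has a strict regular equilibrium with $R_t\ge1/160$ at every erasure date.*

PROOF: Suppose $F(T)/T\to0$. By Lemma 1 and the Cauchy–Schwarz inequality, the time averages of $e_t(\tau)$ tend to zero for each $\tau$. By bounded convergence, so do those of $e_t$. Thus for each $\eta>0$ the dates with $e_t\ge\eta$ have density zero. Regularity and (2) imply that average regret vanishes. If $F$ is bounded, Lemma 1 gives $e_t(\tau)\to0$, and the same steps give $R_t\to0$.

For the last assertion, choose at each erasure date $t$ some $k(t)\in(B_t\cup\{t\})\setminus B_{t+1}$. These dates are distinct, since a record is discarded only once. In Example 2, let generation $t$ follow

- convention 0 if $t$ is not an erasure date;
- convention 1 if $k(t)=t$;
- convention $a_3^{k(t)}$ if $k(t)\in B_t$.

Fix a date $u$. If $t\in B_u$ is an erasure date, then $k(t)\notin B_u$, and in particular $k(t)\ne t$. The investments at $t$ are therefore a function of $(\theta_1^t,\theta_2^t,\theta_3^{k(t)})$. Given $\tau$, these triples are independent of one another and of the surviving announcements $(\theta_3^k)_{k\in B_u}$. By (1), the resulting investments have the same law under both distributions. At the other dates in $B_u$ nobody invests.

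Hence $h_u$ is independent of $\tau$, and the public posterior always equals the prior. Each convention is a strict equilibrium at the prior, so the profile is a strict equilibrium. It is regular by the Remark. At each erasure date a convention $q\ge1$ is played, so regret is at least $.05/8=1/160$. ∎

This equilibrium uses the record to select among conventions, and the same game has other equilibria with no regret. We next remove that freedom.

## 5. Beliefs under a Sliding Archive

### The Cue Games

For an integer $L\ge1$ and small $\epsilon>0$ we define a game $G(L,\epsilon)$. Example 1 is $G(1,\epsilon)$.

There are two type distributions, indexed by $\omega=\pm1$. The prior mean of $\omega$ is $\epsilon^3$, which breaks the tie at the first date. Set
$$b_r=3^{r+1}\epsilon\ \ (0\le r<L),\quad b_L=1;\qquad \kappa_0=0,\quad\kappa_r=\frac{3^r+1}2\,\epsilon\ \ (1\le r\le L);$$
$$\alpha_r=0\ \ (r<L),\quad\alpha_L=\frac{\epsilon}{1-b_{L-1}};\qquad c_r=\frac{\kappa_r-\alpha_r}{1-\alpha_r\kappa_r}.$$
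For small $\epsilon$ we have $0\le c_r\le\kappa_r$.

Given $\omega$, draw a class $r\in\{0,\dots,L\}$ with cumulative probabilities $b_0,\dots,b_L$, and then a sign $\xi$ with mean $\alpha_r$. Independently draw a fair sign $z$. Player 2's type is $z$. Player 1's type is $(r,\phi,\gamma)$, where $\phi=\omega z$ is her cue and $\gamma=\xi z$ is her inclination. Actions are $\pm1$, the signal is $(a_1,a_2)$, and
$$u_1=a_1a_2+c_r\gamma a_1,\qquad u_2=a_2z.$$

Write $x_t=a_1^ta_2^t$ and $\mu_t=E[\omega\mid h_t]$. If $|\mu_t|\notin\{\kappa_0,\dots,\kappa_L\}$, the *level* of play is the largest $\ell$ with $\kappa_\ell<|\mu_t|$. Play is *timid* if $\ell<L$ and *bold* if $\ell=L$.

**Lemma 2: Stage Play.** *At a record with level $\ell$, stage equilibrium play is unique and strict. Conditional on $\omega$ and the past,*
$$x_t\text{ has mean }\epsilon+b_\ell\,\omega\operatorname{sgn}\mu_t\ \text{ if }\ell<L,\qquad x_t=\omega\operatorname{sgn}\mu_t\ \text{ if }\ell=L, \tag{3}$$
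*and $a_2^t$ is a fair sign independent of $x_t$. An equilibrium in which the level is always defined is regular. At a date where play is surely timid, $R_t\ge1-2(3^L+1)\epsilon$.*

PROOF: Player 2 plays $z$. Player 1's posterior for $z$ is proportional to $(1+\mu_t\phi z)(1+\alpha_r\gamma z)$. Her expected payoff is therefore $a_1$ times
$$\frac{\mu_t\phi+\alpha_r\gamma}{1+\alpha_r\mu_t\phi\gamma}+c_r\gamma=\frac{1+\alpha_rc_r}{1+\alpha_r\mu_t\phi\gamma}\,(\mu_t\phi+\kappa_r\gamma).$$
Classes $r\le\ell$ play $\phi\operatorname{sgn}\mu_t$, giving $x_t=\omega\operatorname{sgn}\mu_t$. The others play $\gamma$, giving $x_t=\xi$. Neither expression involves $z$, and (3) follows.

Signals are payoff sufficient because values are private and actions are observed. By (3), $e_t\ge3\epsilon E|\omega-\mu_t|$. If $\mu'=E[\omega\mid h_t,\theta_i^t]$, then
$$e_t^i\le E|\omega-\mu'|=1-E[\mu'^2]\le1-E[\mu_t^2]=E|\omega-\mu_t|.$$
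So $e_t^i\le e_t/(3\epsilon)$, which gives regularity.

Finally, a player 1 who knew $\omega$ would know $z$ and could earn at least $1-\kappa_L$. Under timid play her expected payoff is at most $\epsilon+b_{L-1}+\kappa_L$. ∎

### Computing the Posterior

An archive is *sliding* if $B_t=\{p(t)+1,\dots,t-1\}$, where $p(1)=p(2)=0$ and $p(t+1)-p(t)\in\{0,1\}$. Thus the oldest records are discarded one at a time, and the latest record is always kept.

Let $Y_0$ be an auxiliary fair sign, independent of everything else, and put
$$Y_k=Y_0x_1\cdots x_k,\qquad g_t=Y_{p(t)}Y_{t-1}=\prod_{k\in B_t}x_k.$$
So $g_t$ is the parity of the remembered failures. In both of the next theorems we show by induction that $\operatorname{sgn}\mu_t=g_t$ and that the level $\ell(t)$ depends only on the date.

Suppose this holds before $t$. By Lemma 2 the signs $a_2^k$ carry no information. Also $Y_{p(t)}$ is independent of $\omega$ and the $x_k$. Hence $\mu_t$ is the expectation of $\omega$ given the *window* $(Y_{p(t)},\dots,Y_{t-1})$.

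By (3), a bold date $k$ has $Y_k=\omega Y_{p(k)}$. At a timid date, the probability of the value $Y_k$, given $\omega$ and the past, is $(1+\epsilon f_k)/2$, where
$$f_k=Y_kY_{k-1}+3^{\ell(k)+1}\,\omega\,Y_kY_{p(k)}. \tag{4}$$
We call the two terms the *short edge* and the *long edge* of $k$.

Except when the window reveals $\omega$ outright, its likelihood will be proportional to $Z_\omega(\epsilon)$, where
$$Z_\omega(\zeta)=\Big\langle\prod_{k<t\text{ timid}}(1+\zeta f_k)\Big\rangle.$$
Here $\langle\cdot\rangle$ holds the window fixed and averages uniformly over the remaining free signs, which we call *hidden*. By Bayes' rule,
$$\mu_t=\frac{\epsilon^3+\nu(\epsilon)}{1+\epsilon^3\nu(\epsilon)},\qquad\text{where }\ \nu=\frac{Z_+-Z_-}{Z_++Z_-}=\nu_1\zeta+\nu_2\zeta^2+\cdots. \tag{5}$$

The first two coefficients can be read off from the edges, because a monomial averages to zero if some hidden sign appears in it an odd number of times. Call an edge *visible* if neither end is hidden. A *bridge* is the product of two edges, belonging to different dates, that share a hidden end and whose other ends are not hidden. Edges of different dates never have the same two ends. This gives the following rule.

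**Coefficient rule.** $\nu_1$ is the coefficient of $\omega$ in the sum of the visible edges. If no visible edge depends on $\omega$, then $\nu_1=0$ and $\nu_2$ is the coefficient of $\omega$ in the sum of the bridges.

The difficulty is the remainder in (5). The product has an unbounded number of factors, while $\epsilon$ must be chosen before the archive and the date. The next lemma supplies the required uniformity. Its proof is a cluster expansion, a method from statistical mechanics (Kotecký and Preiss (1986), Dobrushin (1996)).

**Lemma 3: A Uniform Comparison of Likelihoods.** *For every $C\ge1$ there is $\zeta_1>0$ with the following property. Let $K$ be the vertex set of a finite graph with degrees at most $C$. For $k\in K$, let $f_k$ and $f_k'$ be functions, bounded in absolute value by $C$, of a subset $V_k$ of a family of independent fair signs. Suppose that $V_k\cap V_l=\emptyset$ for distinct nonadjacent $k,l$. For $I\subseteq K$ and complex $\zeta$ put*
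$$Z(I)=\Big\langle\prod_{k\in I}(1+\zeta f_k)\Big\rangle,$$
*and define $Z'(I)$ from the $f'_k$ in the same way. Suppose that some $W\subseteq K$ satisfies:*

*(i) $Z(I)=Z'(I)=1$ for all $\zeta$ whenever $I\cap W=\emptyset$;*

*(ii) for each $q\ge1$, at most $Cq$ vertices with $f_k\neq f'_k$ lie at distance less than $q$ from $W$.*

*Then $Z(K)\ne0$ and $|Z'(K)/Z(K)-1|\le1/2$ whenever $|\zeta|\le\zeta_1$.*

PROOF: At most $C^{2q}$ connected sets of size $q$ contain a given vertex, since each is traced by a walk around a spanning tree. Define $\zeta_0$ by $C^32^{C+1}\zeta_0=1/3$.

We first show, by induction on $|I|$, that for $|\zeta|\le\zeta_0$,
$$Z(I)\ne0\quad\text{and}\quad|Z(I\cup\{k\})/Z(I)-1|\le1/2\ \text{ for }k\notin I. \tag{6}$$
The first assertion follows from $Z(\emptyset)=1$ and (6) for smaller sets. For the second, expand the product and group the terms containing $f_k$ by the connected component $J$ of $k$. Writing $\bar J$ for $J$ together with its neighbors,
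$$Z(I\cup\{k\})-Z(I)=\sum_{\substack{k\in J\subseteq I\cup\{k\}\\J\text{ connected}}}\zeta^{|J|}\Big\langle\prod_{l\in J}f_l\Big\rangle Z(I\setminus\bar J).$$
By the induction hypothesis, $|Z(I\setminus\bar J)|\le2^{(C+1)|J|}|Z(I)|$. The sum therefore has modulus at most $\sum_{q\ge1}3^{-q}|Z(I)|=|Z(I)|/2$. This proves (6).

It follows that $\log Z(I)$ has an analytic branch on this disc, vanishing at zero, with $|\log Z(I)|\le|I|$. For nonempty $J$ set
$$\Phi(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\log Z(I),\qquad\text{so that}\qquad\log Z(K)=\sum_J\Phi(J).$$
If $J$ is disconnected, $\log Z$ is additive across its components, and $\Phi(J)=0$.

Next, $\Phi(J)$ vanishes to order at least $|J|$ at zero. To see this, give each factor its own variable $\zeta_k$. Then $\Phi(J)=0$ whenever $\zeta_k=0$ for some $k\in J$, so its power series is divisible by $\prod_{k\in J}\zeta_k$. Since $|\Phi(J)|\le2^{|J|}|J|\le4^{|J|}$ on the disc, the Schwarz lemma gives
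$$|\Phi(J)|\le(4|\zeta|/\zeta_0)^{|J|}.$$
The same statements hold for $\Phi'$, defined from $Z'$.

By (i), $\Phi(J)=\Phi'(J)$ unless $J$ is connected, meets $W$, and contains a vertex with $f_k\ne f_k'$. By (ii), there are at most $Cq\,C^{2q}$ such sets of size $q$. Hence
$$|\log Z'(K)-\log Z(K)|\le\sum_{q\ge1}2Cq\,\big(4C^2|\zeta|/\zeta_0\big)^q.$$
Choose $\zeta_1<\zeta_0$ so that the right side is at most $1/3$ for $|\zeta|\le\zeta_1$. The conclusion follows because $e^{1/3}-1<1/2$. ∎

We use Lemma 3 to show that $Z_+$ and $Z_-$, after division by a common nonvanishing function, lie within $1/2$ of 1 on the disc $|\zeta|\le\zeta_1$. Then $\nu$ is analytic there with $|\nu|\le1$. Cauchy's estimates give $|\nu_q|\le\zeta_1^{-q}$, and (5) becomes
$$\mu_t=\nu_1\epsilon+\nu_2\epsilon^2+O(\epsilon^3),\qquad \nu_2=O(1), \tag{7}$$
with constants depending only on $C$.

## 6. Losing What Has Been Learned

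**Theorem 2: Collapse under Every Finite Window.** *There is $\epsilon^*>0$ such that the following holds in $G(1,\epsilon)$ for all $0<\epsilon<\epsilon^*$ and all $m\ge1$. Under each archive below, equilibrium play is unique, strict and regular.*

*(a) With the full history, every generation from the third on knows $\omega$, matches surely, and has zero regret.*

*(b) Suppose society keeps the last $m$ records. Write $t=(n-1)(m+1)+j$ with $1\le j\le m+1$. Generation $t$ is timid if $j\le n$ and bold if $j>n$, and it knows $\omega$ if $j\ge n+2$. At every date $t>m(m+1)$ and every possible record, the public probability of each type distribution is within $\epsilon$ of $1/2$, and the players match with probability at most $1/2+2\epsilon$. At these dates $R_t\ge1-8\epsilon$.*

*(c) Suppose society discards all records after each multiple of $m+1$ and none otherwise. Then all but the first two generations of each cycle know $\omega$ and have zero regret.*

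PROOF: The first generation has $\mu_1=\epsilon^3$ and is timid. For the second, $\nu(\epsilon)=3\epsilon x_1/(1+\epsilon x_1)$. For small $\epsilon$ it is therefore bold, and $x_2=\omega x_1$. With Lemma 2 this proves (a). Part (c) follows because each cycle starts again from the prior.

For (b), put $M=m+1$. Write the date $(n-1)M+j$ as $(n,j)$, in *row* $n$ and *column* $j$. Add a row 0 by setting $Y_k=Y_0$ for $-M<k\le0$, and count its dates as bold. We may then read $p(k)$ as $k-M$. We prove by induction on $t=(n,j)$ that
$$\operatorname{sgn}\mu_t=g_t,\qquad|\mu_t|<2\epsilon\ \text{ if }j\le n,\qquad|\mu_t|>2\epsilon\ \text{ if }j>n. \tag{8}$$
This holds at $t=1$. Assume it holds before $t$, so that Lemma 2 determines all earlier play.

*Step 1: The likelihood.* A bold date $k$ has $Y_k=\omega Y_{k-M}$, and $k-M$ is also bold. So every earlier bold date in row $n'$ has $Y_k=\omega^{n'}Y_0$. The window consists of
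$$(n-1,j),\dots,(n-1,M),\ (n,1),\dots,(n,j-1).$$
If $j\ge n+2$, its first and last dates are bold and lie in consecutive rows. Then $g_t=\omega$, generation $t$ knows $\omega$, and (8) holds.

From now on let $j\le n+1$, so that row $n$ has no bold date before $t$. Put $v=\omega^{n-1}Y_0$, which is a fair sign given $\omega$. The bold dates of rows $n-1,n-2,n-3,\dots$ have values $v,\omega v,v,\dots$.

Fix $v$ and the timid part of the window. Let $Z_{\omega,v}$ be the average of $\prod_{k<t\text{ timid}}(1+\zeta f_k)$ over the signs $Y_k$ of the timid dates outside the window. There are two possibilities.

- If $n\le M$, the window contains the bold date $(n-1,M)$, and all its bold dates have value $v$. So $v$ is observed, and $Z_\omega=Z_{\omega,v}$.
- If $n>M$, the window has no bold date. So $v$ is one more hidden sign, and $Z_\omega=(Z_{\omega,+}+Z_{\omega,-})/2$.

*Step 2: The remainder.* We use Lemma 3 to compare each $Z_{\omega,v}$ with $Z_{+,+}$. Divide the past into blocks
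$$D_q=\{k:t-(q+1)M\le k<t-qM\},\qquad q=0,1,\dots,$$
so that $D_0$ is the window. For timid $k\in D_q$ substitute $Y_k=\omega^qX_k$. This fixes the window and preserves the uniform average.

After the substitution, $f_k=X_kX_{k-1}+3X_kX_{k-M}$, which is free of $(\omega,v)$, with three possible exceptions:

- $k$ is the first date of its block;
- $k-1$ is bold, which requires $k$ to be in column 1;
- $k-M$ is bold, which requires $k$ to be a diagonal date $(n',n')$.

Diagonal dates are $M+1$ apart, so each block has at most three exceptions.

Let $K$ be the set of timid dates before $t$, and let $W=K\cap D_0$. Join two dates when their factors share a sign that is averaged in $Z_{\omega,v}$. Degrees are at most 6, and $|f_k|\le4$. Neighbors lie in the same or adjacent blocks, which gives condition (ii).

For condition (i), suppose $I\cap W=\emptyset$ and let $k$ be the largest element of $I$. The sign $X_k$ appears in no other factor indexed by $I$, and $f_k$ is odd in $X_k$. Averaging over $X_k$ removes that factor, and repeating this leaves 1.

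Thus Lemma 3 applies with $C=6$. All four ratios $Z_{\omega,v}/Z_{+,+}$ lie within $1/2$ of 1, and hence so do the ratios $Z_\omega/Z_{+,+}$. Therefore (7) holds with constants independent of $m$, $t$ and the record.

*Step 3: The coefficients.* We apply the coefficient rule. A short edge with both ends in the window does not depend on $\omega$. So we need only follow the edges that leave the window. These are the long edges of its timid dates, and the short edge of $t-M$ if that date is timid.

*Case 1: $n>M$.* All these edges end at hidden signs, so $\nu_1=0$. They end in $D_1$, which contains at most one bold date. Hence two of them share a hidden sign only if they end at the same date. The only such pair is the short edge of $t-M$ and the long edge of $t-1$. Their product is $3\omega Y_{t-M}Y_{t-1}$, so $\nu_2=3g_t$.

In the remaining cases $n\le M$, and no bold date is hidden.

*Case 2: $j=n+1$.* The timid dates in the window are $(n,1),\dots,(n,n)$, and $Y_{t-M}=v$. The only visible long edge is that of $t-1=(n,n)$, which ends at the bold date $(n-1,n)$. It equals $3\omega Y_{t-1}v$, so $\nu_1=3g_t$.

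*Case 3: $j=1<n$.* The window is row $n-1$, and $Y_{t-1}=v$. The only visible long edge is that of $(n-1,n-1)$. It ends at a bold date of value $\omega v$, so its two factors of $\omega$ cancel. The short edge of $t-M$ ends at the bold date $(n-2,M)$ and equals $\omega Y_{t-M}v$. So $\nu_1=g_t$.

*Case 4: $2\le j\le n$.* The only visible edge that can leave the window is the long edge of $(n-1,n-1)$, which again does not depend on $\omega$. So $\nu_1=0$.

A bridge at a hidden date $k$ uses either two edges coming from the window, or one such edge and an edge of $k$ that ends at a bold date. There are two groups of hidden dates to examine.

First let $k=(n-2,j')$ with $j\le j'\le n-2$. It receives just one edge from the window, the long edge of $(n-1,j')$. Since $j'\ge2$, it has an edge to a bold date only if $j'=n-2$. That edge is long and ends at a date of value $v$. The resulting bridge contains $\omega^2$ and contributes nothing.

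Next let $k=(n-1,j')$ with $j'<j$. The edges available for a bridge at $k$ are the following.

| Edge | Present when | Value divided by $Y_k$ |
|---|---|---|
| long edge of $(n,j')$ | always | $3\omega Y_{(n,j')}$ |
| short edge of $t-M$ | $j'=j-1$ and $j<n$ | $Y_{t-M}$ |
| short edge of $k$ | $j'=1$ | $\omega v$ |
| long edge of $k$ | $j'=n-1$, so $j=n$ | $3v$ |

The last two belong to the same date and cannot be paired.

If $j=n$, the only bridge depending on $\omega$ pairs the first and fourth lines. It equals $9\omega Y_{t-1}v$. Here $Y_{t-M}=v$, so $\nu_2=9g_t$.

If $j<n$, the first and second lines give $3\omega g_t$. When $j=2$, the second and third lines also give $\omega Y_{t-M}v$. No other bridge depends on $\omega$, so $g_t\nu_2\ge2$.

*Step 4: Conclusion.* By (7),
$$g_t\mu_t=3\epsilon+O(\epsilon^2)\ \text{ in Case 2},\qquad g_t\mu_t=\epsilon+O(\epsilon^2)\ \text{ in Case 3},$$
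$$2\epsilon^2-O(\epsilon^3)\le g_t\mu_t\le9\epsilon^2+O(\epsilon^3)\ \text{ in Cases 1 and 4}.$$
The constants are absolute. Hence a single $\epsilon^*$ gives (8) in every case, for all $m$ and $t$. This completes the induction.

Uniqueness, strictness and regularity follow from Lemma 2. If $t>m(m+1)=(M-1)M$, then $n\ge M\ge j$, so play is timid. The stated bounds follow from (8) and Lemma 2. ∎

Society never stops producing evidence in this equilibrium. A late generation that could add its own outcome to its record would move its belief by about $3\epsilon$. But the direction of that movement depends on $g_t$, and so on the record that is about to be discarded. Case 1 shows that the successor is left with a belief of only about $3\epsilon^2$ in absolute value, whatever the size of $m$.

The archive in part (c) is contained, date by date, in the archive in part (b). Its long-run fraction of fully informed generations is $(m-1)/(m+1)$, against zero for the larger archive.

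## 7. Growing Memory

The window in Theorem 2 is long but bounded. The same mechanism can operate when memory grows in proportion to the age of the society. The additional classes in $G(L,\epsilon)$ ensure that, between erasures, the newest observation outweighs all the earlier ones together.

**Theorem 3: Remembering Almost Everything without Learning.** *For every $L\ge2$ there is $\epsilon_L>0$ such that the following holds in $G(L,\epsilon)$ for $0<\epsilon<\epsilon_L$. With the full history, every generation from date $L+2$ on knows $\omega$. Under any sliding archive for which $p$ takes no value more than $L$ times, equilibrium play is unique, strict and regular, and at every date*
$$|\mu_t|<\frac{3^L+1}{2}\,\epsilon\qquad\text{and}\qquad R_t\ge1-2(3^L+1)\epsilon.$$

For example, $p(t)=\lfloor(t-1)/L\rfloor$ retains at least the most recent fraction $1-1/L$ of history.

PROOF: A *run* is a maximal interval of dates on which $p$ is constant. We show by induction that $\operatorname{sgn}\mu_t=g_t$ and that $\ell(t)$ is the number of earlier dates in the run of $t$. This number is less than $L$, so the assertions about sliding archives then follow from Lemma 2.

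The claim holds at $t=1$. Assume it holds before $t$. All earlier dates are then timid, and the hidden signs are the $Y_k$ with $0\le k<p(t)$.

To control the remainder, set $t_0=t$ and $t_{q+1}=p(t_q)$, stopping at 0. Let $D_q=\{k:t_{q+1}\le k<t_q\}$, and substitute $Y_k=\omega^qX_k$ on $D_q$. For a date $k\in D_q$, the factor $f_k$ involves only signs in $D_q\cup D_{q+1}$. Unless $k=t_{q+1}$ or $p(k)=t_{q+1}$, we have $k-1\in D_q$ and $p(k)\in D_{q+1}$, so the substitution removes $\omega$ from $f_k$. There are thus at most $L+1$ exceptions in each block.

Each sign occurs in at most $L+2$ factors, and $|f_k|\le1+3^L$. Define the graph and $W$ as in Step 2 of the preceding proof. Neighbors again lie in the same or adjacent blocks, and condition (i) holds for the same reason. Lemma 3 therefore compares $Z_-$ with $Z_+$, and (7) holds with constants depending only on $L$.

Suppose first that $t$ has $\ell\ge1$ predecessors in its run. The visible long edges are exactly theirs, so
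$$\nu_1=\sum_{k=t-\ell}^{t-1}3^{\ell(k)+1}Y_kY_{p(t)}.$$
The last term is $3^\ell g_t$. The absolute values of the others sum to $(3^\ell-3)/2$. Hence
$$\frac{3^\ell+3}2\le g_t\nu_1\le\frac{3^{\ell+1}-3}2. \tag{9}$$
For small $\epsilon$, (7) gives $\kappa_\ell<g_t\mu_t<\kappa_{\ell+1}$, as required.

Suppose next that $t>1$ begins a run. No long edge is visible, so $\nu_1=0$. A bridge depends on $\omega$ only if it has one short edge and one long edge. The only short edge from the window to a hidden sign joins $p(t)$ to $p(t)-1$. The long edges ending there belong to the preceding run. Thus
$$\nu_2=\sum_k3^{\ell(k)+1}Y_kY_{p(t)},$$
where $k$ ranges over the preceding run, excluding $p(t)$. Since $p(t)\le t-2$, the sum includes $k=t-1$. That term has sign $g_t$, and its absolute value exceeds the sum of all the others by at least 3. So $g_t\nu_2\ge3$, and (7) gives $0<g_t\mu_t<\kappa_1$ for small $\epsilon$. This completes the induction.

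With the full history, the calculation leading to (9) applies at dates $2,\dots,L+1$, with $\ell=t-1$. Generation $L+1$ is therefore bold. Its outcome $x_{L+1}=\omega g_{L+1}$ reveals $\omega$ to all its successors. ∎

## 8. Concluding Remarks

Two features of the analysis deserve comment.

First, the negative results use exact symmetries of the type distributions. If, for instance, the frequency of $z=1$ differed across the two distributions in the cue game, a sufficiently long window would identify $\omega$ by counting player 2's actions. Theorem 1 classifies archives by what they guarantee across games. It remains open which individual games are safe under long windows, and whether failure under all long windows can occur on an open set of games.

Second, our archives hold raw records and are managed without regard to their content. Jackson and Kalai's conditions allow a player to evaluate her actions from a correct forecast of the signal. They do not require a signal to be intelligible apart from the history that produced it. In the cue game, storing the sign of the prevailing belief next to each outcome would supply the missing context: by (3), the product $x_t\operatorname{sgn}\mu_t$ has a conditional mean of sign $\omega$ and of size at least $2\epsilon$. It would be useful to know, for general recurring games, how little annotation is needed to make a long memory a good substitute for a complete one.
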